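\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Parallel deep neural networks start to interpolate at an isoperimetric threshold}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
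\end{center}

\head{Abstract}\\
Kohler and Krzy\.zak (2019) proved that gradient descent fits $n$ data points by a linear combination of $k_n$ small deep networks with logistic activation and large random initial weights, where $k_n$ is a high power of $n$. We determine how many of these networks are needed when the design has a bounded density in a fixed dimension $d$. If $d\ge2$ and $k_n/n\to\gamma$, the training error converges to the noise variance times $\sup_A(\PROB_X(A)-\gamma\cdot\cut(A))$. Here $A$ ranges over the open sets, and $\cut(A)$ is the probability that the decision boundary of one random network meets $A$. For $d\ge3$, interpolation in polynomially many steps has a sharp threshold at $\gamma^*=\sup_A\PROB_X(A)/\cut(A)$. This isoperimetric constant is finite, and it is always strictly larger than the value obtained by counting the non-constant networks.

\section{Introduction}

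Neural networks with many weights can be trained until they reproduce noisy data. We study how large a network has to be for this to happen, in the framework of nonparametric regression with random design. Let $(X,Y)$, $(X_1,Y_1)$, $(X_2,Y_2),\dots$ be independent and identically distributed with values in $\R^d\times\R$ and $\EXP Y^2<\infty$, and let $m(x)=\EXP\{Y|X=x\}$. A network $f_\bc$ with weight vector $\bc$ is fitted to the first $n$ observations by applying gradient descent to the training error
\[
F_n(\bc)=\frac1n\sum_{i=1}^n|f_\bc(X_i)-Y_i|^2 .
\]

Kohler and Krzy\.zak (2019) take for $f_\bc$ a linear combination of $k_n$ parallel networks with $L$ layers of $k_0$ logistic neurons, whose weights are initially uniform on $[-n^4,n^4]$. For any design points which are not too close to each other, they show that $F_n$ gets within $1/(n\log n)$ of its minimum over all functions. From this they deduce that the estimate generalizes badly for certain discrete designs. Their proof needs, for every design point, one initial network which happens to be close to the indicator function of a tiny cube around that point. This makes $k_n$ very large: for $d=3$ their smallest choice is $k_n=n^{157}$. We ask for the smallest $k_n$ with which the same procedure fits a sample from a density.

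Much is known about sufficient sizes for other networks. Allen-Zhu, Li and Song (2019) obtained convergence of gradient descent at polynomial width. Kawaguchi and Huang (2019) need only nearly linear size. They train the output layer alone and use analyticity to see that the feature matrix has full rank, so their number of steps depends on the norm of an interpolating weight vector, which this argument does not control. Montanari and Zhong (2022) and Bombari, Amani and Mondelli (2022) proved quantitative results for nearly minimal numbers of weights when $d$ grows with $n$. For fixed $d$ and uniform data on the unit sphere in $\R^d$, Karhadkar, Murray and Mont\'ufar (2024) bound the smallest eigenvalue of the tangent kernel of a shallow ReLU network at width $n^{1+4/(d-1)}$, up to logarithmic factors. Closest to our problem is the work of Becchetti, Russo and Skorupinski (2026). They give dimension-free sufficient widths for a matrix of random hyperplane features to have full row rank, and for its smallest singular value to be bounded from below. We are not aware of an earlier result which locates the exact threshold for such features in a fixed dimension $d\ge2$.

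In this paper we show that the threshold is $k_n\approx\gamma^*n$, where $\gamma^*$ solves an isoperimetric problem. One half of this is easy to explain. Because of its large weights, each of the parallel networks acts on the data like a function with values in $\{0,1\}$. A region $A$ contains about $n\cdot\PROB_X(A)$ design points, and only about $k_n\cdot\cut(A)$ of these functions have a jump in $A$. If the second number is smaller than the first, the data in $A$ cannot be fitted. Our main result is that, to first order in $n$, there is no other obstruction. This resembles K\H{o}nig's theorem, which gives the rank of a generic matrix with prescribed zeros. Our matrix is far from generic, though. Its entries are zeros and ones, and its order $n^2$ entries are determined by $O(n)$ real parameters.

The main tool is an inequality which holds simultaneously for all sets of networks, including sets which depend on the data (Lemma \ref{le3}). Several ideas in the proofs come from elsewhere. Rank bounds through nearly diagonal Gram matrices appear in Barak et al.\ (2011), and we control the off-diagonal part by an inequality of Rudelson (1999). Bounding the size of projections by a Riesz energy goes back at least to Mattila (1990). Following a spectral potential while columns are added one at a time is the method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013).

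We use the following notation. We write $\mu=\PROB_X$ and $\alpha=1-1/d$, and $I_B$ is the indicator function of $B$. The symbol $\|\cdot\|$ denotes Euclidean, Hilbert space and operator norms, and $\|\cdot\|_\infty$ is the maximum norm. The $s$-th largest eigenvalue of a symmetric matrix $G$ is $\ev_s(G)$, the orthogonal projection onto a subspace $V$ is $P_V$, and $e_1,\dots,e_n$ are the unit vectors of $\R^n$. ``With high probability'' means with probability tending to one. The positive constants $c,C$ may change from line to line and do not depend on $n$, while $c_1,\dots,c_4$ are universal constants.

Section \ref{se2} describes the estimate, Section \ref{se3} states the results, and Section \ref{se4} contains the proofs.

\section{The neural network regression estimate}
\label{se2}

We use the estimate of Kohler and Krzy\.zak (2019). Fix $k_0,L\in\N$, let $\sigma(x)=1/(1+e^{-x})$, and set
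\[
f_\bc(x)=c_0^{(L)}+\sum_{k=1}^{k_n}c_k^{(L)}\cdot f_{k,1}^{(L)}(x),
\]
where for $r=2,\dots,L$
\[
f_{k,i}^{(r)}(x)=\sigma\Big(\sum_{j=1}^{k_0}c_{k,i,j}^{(r-1)}f_{k,j}^{(r-1)}(x)+c_{k,i,0}^{(r-1)}\Big),
\qquad
f_{k,i}^{(1)}(x)=\sigma\Big(\sum_{j=1}^{d}c_{k,i,j}^{(0)}x^{(j)}+c_{k,i,0}^{(0)}\Big).
\]
In $\bc^{(0)}$ the outer weights $c_k^{(L)}$ are zero. The inner weights $c_{k,i,j}^{(r)}$ are uniform on $[-n^4,n^4]$ and independent of each other and of the data. All weights are then updated by
\[
\bc^{(t+1)}=\bc^{(t)}-\lambda_n\cdot(\nabla_\bc F_n)(\bc^{(t)})\qquad(t=0,\dots,t_n-1).
\]
We assume throughout that
\begin{equation}\label{A1}
X\in[0,1]^d\ \text{a.s. and $X$ has a bounded density,}
\end{equation}
\begin{equation}\label{A2}
\frac{k_n}{n}\to\gamma\in(0,\infty),\qquad 0<\lambda_n\le\frac1{2k_n+2},\qquad t_n\ \text{is bounded by a power of }n.
\end{equation}

If $\sigma$ is replaced by $I_{(0,\infty)}$ in the initial network $f_{k,1}^{(L)}$, we obtain a \emph{threshold network}. It has the form
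\[
h_\omega(x)=\Phi\big(I_{\{a_1^Tx+b_1>0\}},\dots,I_{\{a_{k_0}^Tx+b_{k_0}>0\}}\big),\qquad
\omega=(\Phi,a_1,b_1,\dots,a_{k_0},b_{k_0}).
\]
Dividing all weights by $n^4$ does not change this function. Hence we can take the $(a_l,b_l)$ independent and uniform on $[-1,1]^{d+1}$, and the Boolean function $\Phi$, computed by layers $2,\dots,L$, is independent of them. The distribution $\Lambda$ of $\omega$ does not depend on $n$. We denote its support by $\Omega$. The event
\begin{equation}\label{first}
\Phi(z)=z_1\quad\text{for all }z\in\{0,1\}^{k_0}
\end{equation}
has positive probability. Indeed, it occurs if the first neuron of each of the layers $2,\dots,L$ has first weight close to $1$, bias close to $-1/2$ and all other weights close to $0$.

For an open set $A\subseteq\R^d$ define
\[
\cut(A)=\Lambda\{\omega: h_\omega\text{ is discontinuous at some point of }A\},
\]
and set
\[
\Delta(\gamma)=\sup_{A\text{ open}}\big(\mu(A)-\gamma\cdot\cut(A)\big),\qquad
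\gamma^*=\sup_{A\text{ open},\ \mu(A)>0}\frac{\mu(A)}{\cut(A)} .
\]
Then $\Delta(\gamma)\ge0$, with equality if and only if $\gamma\ge\gamma^*$.

\section{Main results}
\label{se3}

We begin with the limit of the training error for every value of $\gamma$.

\begin{theorem}\label{th1}
Let $d\ge2$ and $k_0,L\in\N$. Assume (\ref{A1}), (\ref{A2}), $\EXP Y^4<\infty$ and $\EXP\{(Y-m(X))^2|X\}=v$ a.s.\ for some constant $v\ge0$.

\noindent\textbf{a)} If $\lambda_nt_n\ge n^{1/d+\delta}$ for some $\delta>0$, then
\[
F_n(\bc^{(t_n)})\to v\cdot\Delta(\gamma)\quad\text{in probability.}
\]
\textbf{b)} If $\lambda_nt_n\to\infty$ and $\lambda_nt_n/n^{1/d}\to0$, then $F_n(\bc^{(t_n)})\to v$ in probability.
\end{theorem}

\head{Remark 1.} Part a) covers the step size and the number of steps of Kohler and Krzy\.zak (2019), for which $\lambda_nt_n=2n^2$. For the largest step size allowed in (\ref{A2}), the two parts show that the training error falls from $v$ to $v\Delta(\gamma)$ after $n^{1+1/d+o(1)}$ steps.

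\medskip
If $\gamma>\gamma^*$, Theorem \ref{th1} still allows $o(n)$ data points to be fitted badly. The next theorem excludes this in dimension three and higher.

\begin{theorem}\label{th2}
There is a universal constant $c_1$ with the following property. Let $d\ge3$ and $k_0,L\in\N$, and assume (\ref{A1}), (\ref{A2}), $\gamma>\gamma^*$ and $\lambda_nt_n\ge n^{c_1}$. Then
\[
\PROB\big\{F_n(\bc^{(t_n)})\le e^{-n}\big\}\to1 .
\]
\end{theorem}

\begin{corollary}\label{co1}
\textbf{a)} Under the general assumptions of Theorem \ref{th1}, let $d\ge3$, $v>0$ and $\lambda_nt_n\ge n^{c_1}$. Then
\begin{equation}\label{KK}
\PROB\Big\{F_n(\bc^{(t_n)})\le\min_{g:\R^d\to\R}\frac1n\sum_{i=1}^n|g(X_i)-Y_i|^2+\frac1{n\log n}\Big\}
\to\begin{cases}1&\text{if }\gamma>\gamma^*,\\0&\text{if }\gamma<\gamma^*.\end{cases}
\end{equation}
\textbf{b)} Let $d\ge2$, assume (\ref{A1}), and let $\pi_0$ be the probability that $h_\omega$ is not constant on $(0,1)^d$. Then
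\[
1\le\frac1{\pi_0}<\gamma^*<\infty .
\]
\end{corollary}

\head{Proof.} The design points are distinct a.s., so the minimum in (\ref{KK}) is zero, and a) follows from Theorems \ref{th1} and \ref{th2}.

For b) consider those $\omega$ which satisfy (\ref{first}) and $a_1\in[1/(2d),1/d]^d$. For such $a_1$ the variable $-a_1^TX$ takes values in $[-1,0]$ and has a uniformly bounded density. Hence the set $\{-a_1^Tx:x\in A\cap[0,1]^d\}$ has Lebesgue measure at least $c\mu(A)$. This gives $\cut(A)\ge c\mu(A)$ and $\gamma^*<\infty$.

Now remove a corner of the cube by setting $A_t=\{x\in(0,1)^d:\sum_jx^{(j)}>t\}$, $0<t<1$. Then $\mu(A_t)\ge1-Ct^d$. If $\omega$ is as above and $-t/(2d)<b_1<0$, then $h_\omega$ has a jump in $(0,1)^d$ but none in $A_t$. Thus $\cut(A_t)\le\pi_0-ct$, and $\mu(A_t)/\cut(A_t)>1/\pi_0$ for small $t$. \eop

\head{Remark 2.} For $L=1$ and convex $A\subseteq\{x:\sum_j|x^{(j)}|\le1\}$ we have $\cut(A)=\frac12\EXP\{\sup_Aa_1^Tx-\inf_Aa_1^Tx\}$. This is a mean width, and in the plane it is an anisotropic perimeter. So $1/\gamma^*$ is a smallest ratio of boundary to mass, analogous to the constant of Cheeger (1970).

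\head{Remark 3.} The determinant of $(f_{k,1}^{(L)}(X_i))_{i,k\le n}$ is analytic in the inner weights. It is not identically zero, as one sees by approximating $n$ nested half-spaces. So, as in Kawaguchi and Huang (2019), interpolating outer weights exist a.s.\ as soon as $k_n\ge n$. For $v>0$ and $1<\gamma<\gamma^*$, gradient descent does not find them in polynomially many steps.

\head{Remark 4.} For $d=2$, Theorem \ref{th2} and the first case of (\ref{KK}) fail for every $\gamma$. Let $Y$ be a random sign independent of $X$, and divide $[0,1]^2$ into $n^2$ equal squares. With probability at least $c$, two design points $X_i,X_j$ lie in the same square. Given this, with probability at least $\frac12(1-C/n)^{k_n}\ge c$ their labels differ and all $k_n$ threshold networks agree on them. In Lemma \ref{le1} below we then have $Q(e_i-e_j)=e_i-e_j$ and $\|Q\bY\|^2\ge2$. Hence $\liminf_n\PROB\{F_n(\bc^{(t_n)})\ge1/n\}>0$.

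\head{Remark 5.} We have not tried to make $c_1$ small, and our proof gives a very large value. We do not know the limit in (\ref{KK}) for $\gamma=\gamma^*$.

\section{Proofs}
\label{se4}

We realize the initial inner weights as $n^4$ times a fixed array of uniform variables. The threshold networks are then given by a single i.i.d.\ sequence $\omega_1,\omega_2,\dots$ with distribution $\Lambda$. Set
\[
\bh_\omega=(h_\omega(X_1),\dots,h_\omega(X_n))^T,\qquad
G=\sum_{k=1}^{k_n}\bh_{\omega_k}\bh_{\omega_k}^T,\qquad
K=\int\bh_\omega\bh_\omega^T\,\Lambda(d\omega),
\]
$\bY=(Y_1,\dots,Y_n)^T$ and $\mathbf1=(1,\dots,1)^T$. We will use several times that, for $a$ uniform on $[-1,1]^d$,
\begin{equation}\label{dens}
a^T(x-y)\text{ has a density bounded by }C/\|x-y\|.
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

In this subsection $d\ge2$. The first lemma reduces both theorems to statements about $G$.

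\begin{lemma}\label{le1}
Let $Q=\big(\Id-\frac{2\lambda_n}{n}(G+\mathbf1\mathbf1^T)\big)^{t_n}$. The eigenvalues of $\frac{2\lambda_n}{n}(G+\mathbf1\mathbf1^T)$ and of $Q$ lie in $[0,1]$, and with high probability
\[
\Big|\sqrt{F_n(\bc^{(t_n)})}-\|Q\bY\|/\sqrt n\Big|\le e^{-n}.
\]
\end{lemma}

\head{Proof.} Consider the threshold networks with their original weights. The input of a neuron at $X_i$ is the sum of its bias, which is uniform on $[-n^4,n^4]$, and of a term independent of this bias. There are $O(n^2)$ such inputs. So with high probability all of them have absolute value at least $n^{3/2}$, and $\|\bY\|\le n$. Assume this, let $n$ be large, and set $\epsilon_n=\exp(-n^{3/2}/2)$.

Suppose that every inner weight is within distance $1$ of its initial value. By induction over the layers, the input of each logistic neuron at $X_i$ differs from that of the initial threshold neuron by at most $d+k_0+1+k_0n^4\epsilon_n\le n^{3/2}/2$. Hence the outputs differ by at most $\epsilon_n$, and $\sigma'$ is at most $\epsilon_n$ at this input.

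Let $u_t$ be the vector of outer weights after $t$ steps. Let $M_t$ be the matrix whose columns are $\mathbf1$ and the current vectors $(f_{k,1}^{(L)}(X_i))_i$, and let $M=(\mathbf1,\bh_{\omega_1},\dots,\bh_{\omega_{k_n}})$. Then
\begin{equation}\label{rec}
u_{t+1}=\Big(\Id-\frac{2\lambda_n}{n}M_t^TM_t\Big)u_t+\frac{2\lambda_n}{n}M_t^T\bY,\qquad u_0=0.
\end{equation}
All entries of $M_t$ lie in $[0,1]$, so $\frac{2\lambda_n}{n}\|M_t\|^2\le1$ by (\ref{A2}), and the same holds for $M$. This gives the first assertion and $\|u_t\|\le tn$.

As long as the inner weights stay within distance $1$ of their initial values, the chain rule bounds the derivative of $F_n$ with respect to each of them by $n^C\epsilon_n$. Since $t_n$ is polynomially bounded, they stay within this distance for all $t\le t_n$. Therefore $\|M_t-M\|\le n^C\epsilon_n$. Let $\bar u_t$ solve (\ref{rec}) with $M$ in place of $M_t$. The matrix in front of $u_t$ has norm at most one, so $\|u_t-\bar u_t\|$ grows by at most $n^C\epsilon_n$ in each step. Finally, $\bY-M\bar u_{t_n}=Q\bY$. \eop

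\begin{lemma}\label{le2}
For $1\le s\le n$ we have $\ev_s(K)\le Cns^{-1-1/d}$ and $\EXP\ev_s(G)\le Cn^2s^{-1-1/d}$. Consequently
\begin{equation}\label{up}
\EXP\sum_{s=1}^n\log\big(1+\ev_s(G)/n^\alpha\big)\le Cn,
\end{equation}
and for every sequence $R_n\to\infty$ only $o_\PROB(n)$ eigenvalues of $G$ exceed $R_nn^\alpha$.
\end{lemma}

\head{Proof.} The case $s=1$ is trivial. For $s\ge2$ divide $[0,1]^d$ into $\ell^d$ equal cubes, $\ell=\lfloor(s/2)^{1/d}\rfloor$. Let $U\subseteq\R^n$ consist of the vectors whose $i$-th entry depends only on the cube containing $X_i$. Then $\dim U\le s/2$. Since $\Lambda\{h_\omega(x)\ne h_\omega(y)\}\le C\|x-y\|$, we get
\[
\frac s2\cdot\ev_s(K)\le\tr(P_{U^\perp}K)=\int\|P_{U^\perp}\bh_\omega\|^2\Lambda(d\omega)\le\frac{Cn}{\ell}.
\]
The same argument applies to $G$, whose conditional expectation given the design is $k_nK$. Thus $\EXP\ev_s(G)/n^\alpha\le C(n/s)^2$, and the inequalities of Jensen and Markov give the remaining claims. \eop

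Next we define a quantity which measures how strongly the networks in a given measurable set $B\subseteq\Omega$ jump at a point $x$. Fix $l\in\{1,\dots,k_0\}$ and write $\omega=(\vartheta,a,b)$, where $(a,b)=(a_l,b_l)$ and $\vartheta$ collects all other components. Then
\[
h_\omega(x)=h^0_\vartheta(x)+\chi_\vartheta(x)\cdot I_{\{a^Tx+b>0\}}
\]
with $h^0_\vartheta(x)\in\{0,1\}$ and $\chi_\vartheta(x)\in\{-1,0,1\}$. Let $w>0$ with $2/w\in\N$, and divide $[-1,1]$ into intervals $J$ of length $w$. We call the sets $\{(\vartheta,a)\}\times J$ \emph{segments}. For $g\in L_2(\Lambda)$ set
\[
\Pi_Bg=I_B\cdot(g-\bar g),
\]
where, on each segment, $\bar g$ is the mean of $g$ over the part of the segment which lies in $B$ (and zero if this part has length zero). Then $\Pi_B$ is an orthogonal projection in $L_2(\Lambda)$, and $\Pi_Bg=\Pi_B(I_Bg)$. Regarding $h(x)$ as a function of $\omega$, define
\[
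D_{B,l}(x)=\frac1w\|\Pi_Bh(x)\|^2,\qquad D_B(x)=\sum_{l=1}^{k_0}D_{B,l}(x).
\]

\begin{lemma}\label{le3}
Let $n\ge2$ and $w\le n^{-1/d}$. There is a random variable $Z\ge0$, depending only on $w$ and $X_1,\dots,X_n$, with
\[
\EXP Z\le C\cdot(wn^{1/d})^{1/4}\sqrt{\log n},
\]
such that for all measurable $B\subseteq\Omega$ and all orthogonal projections $P$ in $\R^n$
\[
\frac1n\sum_{j=1}^nP_{jj}\,D_B(X_j)\le\frac{k_0}{nw}\int_B\|P\bh_\omega\|^2\Lambda(d\omega)+Z .
\]
\end{lemma}

\head{Proof.} We treat a fixed $l$ and sum over $l$ at the end. Set $\zeta_j=\Pi_Bh(X_j)$ and $W=(\langle\zeta_i,\zeta_j\rangle)_{i,j}$. For $u\in\R^n$ we have $u^TWu=\|\Pi_B(u^T\bh)\|^2\le\int_B(u^T\bh)^2d\Lambda$. Hence
\[
w\sum_jP_{jj}D_{B,l}(X_j)+\sum_{i\ne j}P_{ij}W_{ij}=\tr(PW)\le\int_B\|P\bh\|^2d\Lambda,
\]
and it suffices to show $|\sum_{i\ne j}P_{ij}W_{ij}|\le nwZ$. We have $|\zeta_j|\le1$, and $\zeta_j$ vanishes outside of
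\[
\Omega_j=\{\omega:|a^TX_j+b|\le w\}.
\]
Thus $\|\zeta_j\|^2\le\Lambda(\Omega_j)\le w$. Set $\tau=(wn^{1/d})^{1/2}\le1$ and $r=\tau n^{-1/d}$, so that $w=\tau r$.

In the \emph{first step} we split the unit step into low and high frequencies. For $t\ne0$,
\[
I_{\{t>0\}}=\varphi(t)+\psi(t),\qquad
\varphi(t)=\frac12+\frac1\pi\int_0^1\frac{\sin st}{s}ds,\qquad
\psi(t)=\frac1\pi\int_1^\infty\frac{\sin st}{s}ds .
\]
Here $\varphi'$ and $\psi$ belong to $L_2(\R)$, and the Fourier transform of $\psi(\cdot/r)$ has modulus $I_{\{|s|>1/r\}}/|s|$. Put
\[
\varphi_x(\omega)=\chi_\vartheta(x)\,\varphi\big((a^Tx+b)/r\big),\qquad
\psi_x(\omega)=\chi_\vartheta(x)\,\psi\big((a^Tx+b)/r\big).
\]
Since $h^0_\vartheta(x)$ is constant on segments,
\[
W_{ij}=\langle\Pi_B\varphi_{X_i},\zeta_j\rangle+\langle\psi_{X_i},\zeta_j\rangle .
\]

In the \emph{second step} we bound the low frequencies. Poincar\'e's inequality on each segment gives
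\[
\|\Pi_B\varphi_x\|^2\le\|\Pi_\Omega\varphi_x\|^2\le w^2\|\partial_b\varphi_x\|^2\le Cw^2/r=C\tau w .
\]
The off-diagonal part of $P$ has operator norm at most one, so
\[
\Big|\sum_{i\ne j}P_{ij}\langle\Pi_B\varphi_{X_i},\zeta_j\rangle\Big|
\le\Big(\sum_i\|\Pi_B\varphi_{X_i}\|^2\Big)^{1/2}\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2}\le Cnw\sqrt\tau .
\]

In the \emph{third step} we bound the high frequencies. Fix $j$, and set $\xi_i=\psi_{X_i}I_{\Omega_j}$ and $R_j=\|\sum_{i:i\ne j}\xi_i\otimes\xi_i\|$. Because $\sum_iP_{ij}^2\le1$,
\[
\Big|\sum_{i:i\ne j}P_{ij}\langle\psi_{X_i},\zeta_j\rangle\Big|\le\Big\|\sum_{i:i\ne j}P_{ij}\xi_i\Big\|\cdot\|\zeta_j\|\le\sqrt{wR_j}.
\]
The variable $R_j$ depends neither on $B$ nor on $P$. We can therefore take $Z=C\sqrt\tau+\frac1n\sum_j\sqrt{R_j/w}$, and it remains to prove
\begin{equation}\label{Rj}
\EXP R_j\le C\tau w\log n .
\end{equation}

In the \emph{fourth step} we show (\ref{Rj}). Rudelson (1999) proved that for vectors $y_1,\dots,y_n$ in a Euclidean space of dimension at most $n$ and independent random signs $s_i$,
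\[
\EXP\Big\|\sum_is_i\,y_i\otimes y_i\Big\|\le C\sqrt{\log n}\cdot\max_i\|y_i\|\cdot\Big\|\sum_iy_i\otimes y_i\Big\|^{1/2}.
\]
We condition on $X_j$, so that the $\xi_i$ $(i\ne j)$ are i.i.d. Symmetrization, Rudelson's inequality in the span of the $\xi_i$, and $2\sqrt{xy}\le x+y$ yield
\begin{equation}\label{rud}
\EXP R_j\le2n\|\EXP\,\xi_i\otimes\xi_i\|+C\log n\cdot\EXP\max_{i\ne j}\|\xi_i\|^2 .
\end{equation}
The norm in the first term is at most the supremum of $\|\EXP\{g(X)\psi_X\}\|^2$ over all $g$ with $\EXP g(X)^2\le1$. Let $g_\vartheta$ be the product of $g$, $\chi_\vartheta$ and the density of $X$. Then $\int g_\vartheta^2dx\le C$. Plancherel's theorem, first in $b$ and then in $a$, gives
\begin{align*}
\int_{\R^d}\int_\R\Big|\int g_\vartheta(x)\psi\Big(\frac{a^Tx+b}{r}\Big)dx\Big|^2db\,da
&=\frac1{2\pi}\int_{|s|>1/r}\frac1{s^2}\int_{\R^d}|\hat g_\vartheta(sa)|^2da\,ds\\
&\le C\int_{|s|>1/r}|s|^{-d-2}ds\le Cr^{d+1}.
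\end{align*}
So the first term in (\ref{rud}) is at most $Cnr^{d+1}=C\tau^{d-1}w\le C\tau w$. For the second term, (\ref{dens}) implies
\[
\|\xi_i\|^2\le\int_{-w}^w\EXP_a\,\psi\Big(\frac{a^T(X_i-X_j)+t}{r}\Big)^2dt\le\frac{Cwr}{\|X_i-X_j\|}.
\]
Moreover, $\PROB\{\max_{i\ne j}\|X_i-X_j\|^{-1}>t\}\le Cnt^{-d}$, so this maximum has expectation at most $Cn^{1/d}$. Thus $\EXP\max_i\|\xi_i\|^2\le C\tau w$, and (\ref{Rj}) follows. \eop

The next lemma shows that most design points at which $D_B$ is small lie in an open set in which almost no network from $B$ has a jump. Let $\A$ be the countable family of all finite unions of open boxes with rational corners.

\begin{lemma}\label{le4}
Let $x_1,x_2,\ldots\in[0,1]^d$ be such that $\mu_n=\frac1n\sum_{j\le n}\delta_{x_j}$ converges weakly to $\mu$ and
\begin{equation}\label{en}
\sup_n\frac1{n^2}\sum_{i,j\le n,\ i\ne j}\|x_i-x_j\|^{-3/2}<\infty .
\end{equation}
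Let $n$ run through an infinite subset of $\N$, and let $w=w_n\to0$ with $nw_n\to\infty$. Assume that $B_n\subseteq\Omega$ and $S_n\subseteq\{1,\dots,n\}$ satisfy $\frac1n\sum_{j\in S_n}D_{B_n}(x_j)\to0$. Then for every $\epsilon>0$ there is $A\in\A$ such that for infinitely many of these $n$
\[
|\{j\in S_n:x_j\notin A\}|\le\epsilon n\qquad\text{and}\qquad\cut(A)\le\Lambda(B_n^c)+\epsilon .
\]
\end{lemma}

\head{Proof.} In the \emph{first step} we pass to weak limits. Fix $l$. Let $w_n\beta_n^-(\omega)$ and $w_n\beta_n^+(\omega)$ be the lengths of the parts of $B_n$ to the left and to the right of $\omega$ in its segment. Set $\beta_n=\beta_n^-+\beta_n^+$ and $q_n=\beta_n^-\beta_n^+/\beta_n$, with $0/0=0$ and $q_n=0$ for $|b|>1$. The formula for the variance of an indicator gives
\begin{equation}\label{Dq}
D_{B_n,l}(x)=\frac12\,\EXP_{\vartheta,a}\big\{\chi_\vartheta(x)^2\,q_n(\vartheta,a,-a^Tx)\big\}.
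\end{equation}
The function $q_n$ takes values in $[0,1]$, vanishes at the ends of the segments, and is Lipschitz continuous in $b$ with constant $1/w_n$. Its mean over a segment is at least $\int_0^{\beta_n}y(\beta_n-y)/\beta_n\,dy=\beta_n^2/6$.

Choose a subsequence along which $\nu_n=\frac1n\sum_{j\in S_n}\delta_{x_j}$ converges weakly to a measure $\nu\le\mu$, and along which $I_{B_n}\to\beta$ and, for each $l$, $q_n\to q$ weakly in $L_2(\Lambda)$. Averaging over segments is self-adjoint and converges strongly to the identity. So $\beta_n\to\beta$ weakly, and the segment means of $q_n$ converge weakly to $q$. From $\beta_n^2\ge2\beta\beta_n-\beta^2$ we get $q\ge\beta^2/6$. With $B=\{\beta>0\}$ we therefore have
\begin{equation}\label{Bpos}
q>0\ \text{a.e.\ on }B\qquad\text{and}\qquad\Lambda(B^c)\le1-\int\beta\,d\Lambda=\lim_n\Lambda(B_n^c).
\end{equation}

In the \emph{second step} we show that for each $l$
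\begin{equation}\label{null}
\EXP_{\vartheta,a}\int\chi_\vartheta(x)^2\,I_B(\vartheta,a,-a^Tx)\,\nu(dx)=0 .
\end{equation}
Let $p(\vartheta,a,\cdot)$ be the density of the image of $\chi_\vartheta^2\nu$ under $x\mapsto-a^Tx$. Choose $r_n$ with $r_n/w_n\to0$ and $nr_n\to\infty$, let $\phi_n$ be the density of $N(0,r_n^2)$, and set
\[
p_n(\omega)=\int\phi_n(a^Tx+b)\chi_\vartheta(x)^2\nu_n(dx).
\]
Define $\tilde p_n$ in the same way with $\nu$ in place of $\nu_n$. Then $\tilde p_n\to p$ in $L_1(\Lambda)$. We bound the density of $a$ by a multiple of the standard normal density and integrate over all $(a,b)\in\R^{d+1}$. With $\bar\nu_n=\chi_\vartheta^2(\nu_n-\nu)$ this gives
\[
\|p_n-\tilde p_n\|^2\le C\,\EXP_\vartheta\iint\big(\|x-y\|^2+2r_n^2\big)^{-1/2}\,\bar\nu_n(dx)\,\bar\nu_n(dy).
\]
For almost all $\vartheta$ the function $\chi_\vartheta$ is continuous $\nu$-a.e., so $\chi_\vartheta^2\nu_n\to\chi_\vartheta^2\nu$ weakly. Truncate the kernel at a level $T$. The truncated kernel converges uniformly to a bounded continuous function, so its contribution tends to zero. The remainder is at most $T^{-1/2}\|x-y\|^{-3/2}$ for $x\ne y$ and at most $1/r_n$ for $x=y$. By $|\bar\nu_n|\le\mu_n+\mu$, (\ref{A1}) and (\ref{en}), it contributes at most $CT^{-1/2}+1/(nr_n)$. Since $T$ is arbitrary, $p_n\to p$ in $L_1(\Lambda)$.

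By (\ref{Dq}) and the Lipschitz property of $q_n$,
\[
\int D_{B_n,l}\,d\nu_n=\int q_np_n\,d\Lambda+O(r_n/w_n)\to\int qp\,d\Lambda .
\]
The left-hand side tends to zero by assumption. Hence $\int_Bp\,d\Lambda=0$ by (\ref{Bpos}), which is (\ref{null}).

In the \emph{third step} we turn (\ref{null}) into a pointwise statement. Let $A_0$ be the set where the Lebesgue density of $\nu$ is positive, and let $x$ be a density point of $A_0$. Let $\omega$ be a density point of $B$, for its fixed value of $\Phi$, such that any hyperplanes $\{a_i^Ty+b_i=0\}$ with a common point have linearly independent normals. Almost every $\omega\in B$ is of this kind. We claim that $h_\omega$ is continuous at $x$.

Suppose not, and freeze the arguments of $\Phi$ which belong to hyperplanes not containing $x$. The resulting Boolean function is not constant, so it takes different values at two inputs which differ in a single argument $l$. By linear independence there is $z\in\R^d$ with $a_l^Tz=0$ and $a_i^Tz=\pm1$ for the other hyperplanes through $x$, such that $\chi_\vartheta(x+tz)\ne0$ for small $t>0$. Here $\omega=(\vartheta,a,b)$ is the decomposition belonging to this $l$.

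Keeping $\Phi$, draw $(x',\vartheta',a')$ uniformly from the cube with center $(x+tz,\vartheta,a)$ and side length $\kappa t$, and set $\omega'=(\vartheta',a',-a'^Tx')$. If the constant $\kappa>0$ is small enough, then $\chi_{\vartheta'}(x')\ne0$ for all small $t$. The variables $x'$ and $\omega'$ lie in balls of radius $Ct$ around $x$ and $\omega$. Each has a density bounded by a constant times the uniform density on its ball. For $\omega'$ this holds because $a\ne0$, so that $a'^Tx'$ has conditional density at most $C/t$ given $(\vartheta',a')$. Since $x$ and $\omega$ are density points, $\PROB\{x'\in A_0,\ \omega'\in B\}\to1$ as $t\to0$. But $(x',\vartheta',a')$ has a density, so this probability is zero by (\ref{null}). This proves the claim.

In the \emph{fourth step} we choose $A$. Take a compact set $A_1$ of density points of $A_0$ with $\nu(A_1^c)<\epsilon$. The discontinuities of $h_\omega$ form a closed set, which for almost all $\omega\in B$ has positive distance from $A_1$. So if $A\in\A$ contains $A_1$ and lies in a small enough neighborhood of it, then $\cut(A)<\Lambda(B^c)+\epsilon$. Since $A^c$ is closed, $\limsup_n\nu_n(A^c)\le\nu(A^c)<\epsilon$. Together with (\ref{Bpos}) this proves the lemma. \eop

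We can now determine the rank of $G$, and show that all but $o_\PROB(n)$ of its nonzero eigenvalues are large.

\begin{lemma}\label{le5}
For every $\delta>0$ we have, in probability,
\[
\frac{n-\rank G}{n}\to\Delta(\gamma)\qquad\text{and}\qquad\frac1n\big|\{s:\ev_s(G)\le n^{\alpha-\delta}\}\big|\to\Delta(\gamma).
\]
\end{lemma}

\head{Proof.} The first quantity is at most the second. So we need a lower bound for the first and an upper bound for the second, and we may assume that $\delta$ is rational and less than $1/2$.

In the \emph{first step} we prove the lower bound. Let $A$ be open, and let $A'\subseteq A$ be a union of $\ell$ disjoint open cubes with $\mu(A')\ge\mu(A)-\epsilon$. If $h_\omega$ is continuous on $A$, it is constant on each of these cubes. Hence
\[
\rank G\le\ell+|\{i\le n:X_i\notin A'\}|+|\{k\le k_n:h_{\omega_k}\text{ is not continuous on }A\}|.
\]
By the law of large numbers, $(n-\rank G)/n\ge\mu(A)-\epsilon-\gamma\cut(A)-o_\PROB(1)$.

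For the upper bound let $A\in\A$, and let $\delta,\epsilon\in(0,1/2)$ be rational. Let $\bh^A_\omega$ consist of the entries of $\bh_\omega$ with $X_i\in A$, and set $G^A_k=\sum_{i\le k}\bh^A_{\omega_i}(\bh^A_{\omega_i})^T$ and $\eta=n^{\alpha-\delta}$. Denote by $N_n(A,\delta)$ the number of eigenvalues of $G^A_{k_n}$ which are at most $\eta$. The sets
\[
B^{(k)}=\big\{\omega:(\bh^A_\omega)^T(G^A_k+\eta\Id)^{-1}\bh^A_\omega\le n^{(1-\epsilon)\delta}\big\}
\]
increase with $k$. Put $B_n=B^{(k_n)}$.

In the \emph{second step} we show
\begin{equation}\label{col}
N_n(A,\delta)/n\le\mu(A)-(1-\epsilon)\gamma\Lambda(B_n^c)+o_\PROB(1).
\end{equation}
The identity $\det(H+uu^T)=\det(H)(1+u^TH^{-1}u)$ implies
\[
\log\det(\Id+G^A_{k_n}/\eta)\ge(1-\epsilon)\delta\log n\cdot\sum_{k=1}^{k_n}I_{\{\omega_k\notin B^{(k-1)}\}} .
\]
The variables $I_{\{\omega_k\notin B^{(k-1)}\}}-\Lambda(\Omega\setminus B^{(k-1)})$ are bounded martingale differences, so the sum is at least $k_n\Lambda(B_n^c)-o_\PROB(n)$. On the other hand, an eigenvalue $y\le\eta$ contributes at most $\log2$ to the left-hand side, and any other eigenvalue $y$ contributes at most $\delta\log n+\log(1+y/n^\alpha)$. By interlacing and (\ref{up}), the left-hand side is therefore at most
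\[
\big(|\{i\le n:X_i\in A\}|-N_n(A,\delta)\big)\cdot\delta\log n+O_\PROB(n).
\]
This proves (\ref{col}).

In the \emph{third step} we localize the small eigenvalues. Set $\delta'=\epsilon\delta$, $w_n=2/\lceil2n^{1/d+\delta'/2}\rceil$ and
\[
S_n=\{j\le n:X_j\in A,\ D_{B_n}(X_j)\le1/\log n\}.
\]
We show that there is a space $V_n$ of vectors supported on $S_n$ with
\begin{equation}\label{loc}
\dim V_n\ge N_n(A,\delta)-o_\PROB(n),\qquad u^TGu\le n^{\alpha-\delta'/30}\|u\|^2\quad(u\in V_n).
\end{equation}
Let $P$ be the projection onto the span of the $N_n(A,\delta)$ eigenvectors in question, extended by zeros to vectors in $\R^n$. For $\omega\in B_n$ we have $\|P\bh_\omega\|^2\le2\eta n^{(1-\epsilon)\delta}=2n^{\alpha-\delta'}$. In Lemma \ref{le3} we have $nw_n\ge n^{\alpha-\delta'/2}/2$ and $\EXP Z\le Cn^{-\delta'/8}\sqrt{\log n}$. So with high probability
\[
\sum_{j\notin S_n}P_{jj}\le\log n\cdot\sum_jP_{jj}D_{B_n}(X_j)\le n^{1-\delta'/10}.
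\]
Write $u=u'+u''$, where $u'$ is supported on $S_n$ and $u''$ on its complement. The left-hand side above is the trace of the quadratic form $\|u''\|^2$ on the range of $P$. Hence $\|u''\|^2\le n^{-\delta'/20}\|u\|^2$ on a subspace of this range of codimension at most $n^{1-\delta'/20}$. By Lemma \ref{le2}, another $o_\PROB(n)$ linear conditions ensure $u''^TGu''\le n^\alpha\log n\cdot\|u''\|^2$. On the remaining subspace, and for large $n$, the map $u\mapsto u'$ is injective and
\[
u'^TGu'\le2u^TGu+2u''^TGu''\le\big(2\eta+2n^{\alpha-\delta'/20}\log n\big)\|u\|^2\le n^{\alpha-\delta'/30}\|u'\|^2 .
\]
Its image is the required space $V_n$.

In the \emph{fourth step} we iterate. There are countably many triples $(A,\delta,\epsilon)$. So every subsequence of $\N$ has a further subsequence along which, almost surely, (\ref{col}) and (\ref{loc}) hold for all triples with $o$ in place of $o_\PROB$. The design satisfies the assumptions of Lemma \ref{le4} almost surely, where (\ref{en}) follows from the strong law of large numbers for U-statistics. Fix an outcome with these properties, and set $A_0=(-1,2)^d$ and $\delta_0=\delta$. It suffices to show that every limit point $\bar N$ of $N_n(A_0,\delta_0)/n$ along the subsequence is at most $\Delta(\gamma)$.

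Pass to a subsequence converging to $\bar N$, and let $1/\epsilon\ge3$ be an integer. Given $A_i$ and $\delta_i$, apply Lemma \ref{le4}, with $\epsilon^2$ in place of $\epsilon$, to the sets $B_n$ and $S_n$ belonging to $(A_i,\delta_i,\epsilon)$. Let $A_{i+1}\in\A$ be the intersection of the resulting set with $A_i$, and let $\delta_{i+1}=\epsilon\delta_i/30$. Along a further subsequence, (\ref{col}) gives
\[
N_n(A_i,\delta_i)/n\le\mu(A_i)-\gamma\cut(A_{i+1})+2\gamma\epsilon+o(1).
\]
The vectors in $V_n$ which vanish at all $j$ with $X_j\notin A_{i+1}$ form a subspace of codimension at most $\epsilon^2n$. So (\ref{loc}) gives
\[
N_n(A_{i+1},\delta_{i+1})/n\ge N_n(A_i,\delta_i)/n-\epsilon^2-o(1).
\]
We do this for $i=0,\dots,1/\epsilon-1$. The sets $A_i$ decrease, so $\mu(A_i)\le\mu(A_{i+1})+\epsilon$ for one of these $i$. For this $i$,
\[
\bar N\le i\epsilon^2+\mu(A_{i+1})+\epsilon-\gamma\cut(A_{i+1})+2\gamma\epsilon\le\Delta(\gamma)+(2+2\gamma)\epsilon .
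\]
Now let $\epsilon\to0$. \eop

\head{Proof of Theorem \ref{th1}.} By Lemma \ref{le1} it suffices to find the limit of $\|Q\bY\|^2/n$. Write $\bY=\mathbf m+\boldsymbol\varepsilon$ with $\mathbf m=(m(X_i))_i$.

In the \emph{first step} we show that $\|Q\mathbf m\|^2/n\to0$ a.s. Almost surely the pairs $(a_1,b_1)$ of those $\omega_k$ which satisfy (\ref{first}) are dense in $[-1,1]^{d+1}$. The closed span of the $h_{\omega_k}$ in $L_2(\mu)$ then contains the indicators of all half-spaces. It equals $L_2(\mu)$, since a finite signed measure which vanishes on all half-spaces is zero. Condition on the $\omega_k$, and choose a finite sum $g=\sum_ku_kh_{\omega_k}$ with $\int|m-g|^2d\mu<\epsilon$. For large $n$,
\[
\big\|Q\,(g(X_i))_i\big\|^2\le\|u\|^2\max_{0\le y\le n/(2\lambda_n)}y\Big(1-\frac{2\lambda_ny}{n}\Big)^{2t_n}\le\frac{\|u\|^2n}{\lambda_nt_n}.
\]
Since $\|Q\|\le1$ and $\lambda_nt_n\to\infty$, the law of large numbers gives $\limsup_n\|Q\mathbf m\|^2/n\le\epsilon$ a.s.

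In the \emph{second step} we treat the noise. Given the design and the $\omega_k$, the entries of $\boldsymbol\varepsilon$ are independent with mean zero and variance $v$. Hence
\[
\EXP\big(\|Q\boldsymbol\varepsilon\|^2-v\tr Q^2\big)^2\le n\EXP(Y-m(X))^4+2v^2n,
\]
and so $\|Q\bY\|^2/n=v\tr(Q^2)/n+o_\PROB(1)$.

In the \emph{third step} we compute the trace. An eigenvalue $y$ of $G+\mathbf1\mathbf1^T$ contributes $(1-2\lambda_ny/n)^{2t_n}$ to it, and the term $\mathbf1\mathbf1^T$ changes the number of eigenvalues below any level by at most one. In case a) the contribution is $1$ for $y=0$ and at most $\exp(-4n^{\delta/2})$ for $y>n^{\alpha-\delta/2}$. By Lemma \ref{le5}, $\tr(Q^2)/n\to\Delta(\gamma)$ in probability. In case b) choose $R_n\to\infty$ with $R_n\lambda_nt_n/n^{1/d}\to0$. By Lemma \ref{le2}, all but $o_\PROB(n)$ eigenvalues contribute at least $1-4R_n\lambda_nt_n/n^{1/d}$. So $\tr(Q^2)/n\to1$ in probability. \eop

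\subsection{Proof of Theorem \ref{th2}}

In this subsection $d\ge3$. For $\gamma>\gamma^*$, Lemma \ref{le5} leaves $o_\PROB(n)$ small eigenvalues. We remove them with a small fraction of the networks. This is possible because the exponent $9/10$ in the next lemma is less than one.

\begin{lemma}\label{le6}
With high probability the design has the following property. For every $\rho\in(0,1]$ and every orthogonal projection $P$ in $\R^n$ of rank at least $\rho n$,
\[
\Lambda\big\{\omega:\|P\bh_\omega\|^2\ge(\rho/\log n)^{c_2}\,n^\alpha\big\}\ge c\,\rho^{9/10}.
\]
\end{lemma}

\head{Proof.} We prove the claim with exponent $810$ in the case that the rank equals $\rho n$ and is a power of two. The general case then follows with $c_2=1620$ by passing to a subspace of the range of $P$ of at least half its dimension.

Since $d\ge3$, the law of large numbers for U-statistics shows that with high probability $\sum_{i\ne j}\|X_i-X_j\|^{-5/2}\le Cn^2$. H\"older's inequality then gives, for all $S,S'\subseteq\{1,\dots,n\}$,
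\begin{equation}\label{riesz}
\mathcal E(S,S'):=\sum_{i\in S,\ j\in S',\ i\ne j}\|X_i-X_j\|^{-1}\le C\,(|S|\cdot|S'|)^{3/5}n^{4/5}.
\end{equation}

In the \emph{first case} let $\rho\ge n^{-1/30}$. Choose $w$ with $2/w\in\N$ and
\[
\tfrac12(\rho/\log n)^{16}\le wn^{1/d}\le(\rho/\log n)^{16}.
\]
In Lemma \ref{le3} we have $\PROB\{Z>\rho/\log n\}\le C(\log n)^{-5/2}$, and there are $O(\log n)$ values of $\rho$. So with high probability $Z\le\rho/\log n$ for all of them. With high probability we also have $\min_j\|X_j\|_\infty\ge n^{-1/d}/\log n\ge w$. Assume both, and set
\[
B=\big\{\omega:\|P\bh_\omega\|^2<(\rho/\log n)^{17}n^\alpha\big\}.
\]
Lemma \ref{le3} yields
\begin{equation}\label{smallD}
\sum_jP_{jj}D_B(X_j)\le C\rho n/\log n .
\end{equation}

Take $l=1$. We claim that $D_{\Omega,1}(X_j)\ge c'$ for all $j$, with a constant $c'>0$. For the set $\Omega$, the function $q_n$ in (\ref{Dq}) has period $w$ in $b\in[-1,1]$ and mean $1/6$. Its mean over any subinterval of length at least $w$ is therefore at least $1/12$. Restrict (\ref{Dq}) to the event (\ref{first}), on which $\chi_\vartheta=1$. Let the component of $a$ which belongs to the largest coordinate of $X_j$ run through $[-1/2,1/2]$, while the others are fixed in $[-1/(2d),1/(2d)]$. Then $-a^TX_j$ runs through such a subinterval, and the claim follows.

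Let $S=\{j:D_B(X_j)<c'/2\}$. From (\ref{smallD}), $\sum_jP_{jj}=\rho n$ and $P_{jj}\le1$ we get $|S|\ge\rho n/2$ for large $n$. In particular $w|S|\ge\rho^{17}n^{2/3}/(4\log^{16}n)\ge1$. On a segment, the integrated squared deviation of $h(X_j)$ from its mean is at most the integrated squared deviation from its mean over $B$. The latter deviation is bounded by one outside of $B$, and only segments contained in $\Omega_j$ contribute to $D_{\Omega,1}(X_j)$. Hence for $j\in S$
\[
\Lambda(\Omega_j\setminus B)\ge w\big(D_{\Omega,1}(X_j)-D_{B,1}(X_j)\big)\ge c'w/2 .
\]
By (\ref{dens}), $\Lambda(\Omega_i\cap\Omega_j)\le Cw^2/\|X_i-X_j\|$. The Cauchy--Schwarz inequality now gives
\[
\Big(\frac{c'w|S|}2\Big)^2\le\Big(\int_{B^c}\sum_{j\in S}I_{\Omega_j}\,d\Lambda\Big)^2\le\Lambda(B^c)\cdot\big(w|S|+Cw^2\mathcal E(S,S)\big).
\]
With (\ref{riesz}) and $w|S|\ge1$ we conclude that $\Lambda(B^c)\ge c(|S|/n)^{4/5}\ge c\rho^{9/10}$.

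In the \emph{second case} let $\rho<n^{-1/30}$. Here we let a hyperplane cross a single design point; crossings of this kind are also used by Becchetti, Russo and Skorupinski (2026). Set $S_i=\{j:\|Pe_j\|\ge n^{-2i}\}$. The integer $\rho n=\sum_j\|Pe_j\|^2$ is at most $|S_1|+n^{-3}$, so $|S_1|\ge\rho n$. Since $|S_7|\le n$, there is $i\le6$ with $|S_{i+1}|\le\rho^{-1/6}|S_i|$. Put $S=S_i$ and $S'=S_{i+1}$.

Condition on (\ref{first}) and $\|a_1\|_\infty\le1/(2d)$. Call $j\in S$ isolated if $|a_1^T(X_j-X_{j'})|>2t$ for all $j'\in S'\setminus\{j\}$, where $t=c\min\{1,|S|/\mathcal E(S,S')\}\le1/2$. By (\ref{dens}), the expected number of isolated indices is at least $|S|/2$ if $c$ is small enough.

If $j$ is isolated, then $\sum_{j'\in S'}h_\omega(X_{j'})Pe_{j'}$ is constant in $b_1$ on each of the two open intervals of length $t$ adjacent to $-a_1^TX_j$. Its two values differ by $Pe_j$. On one of these intervals we therefore have
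\[
\|P\bh_\omega\|\ge\tfrac12n^{-2i}-n\cdot n^{-2i-2}\ge n^{-13}.
\]
The intervals lie in $[-1,1]$ and are disjoint for different isolated $j$. By (\ref{riesz}),
\[
\Lambda\{\|P\bh_\omega\|^2\ge n^{-26}\}\ge ct|S|\ge c\min\Big\{1,\frac{|S|^2}{\mathcal E(S,S')}\Big\}\ge c\Big(\frac{|S|}n\Big)^{4/5}\rho^{1/10}\ge c\rho^{9/10}.
\]
Finally, $n^{-26}\ge\rho^{810}n^\alpha$. \eop

\begin{lemma}\label{le7}
If $\gamma>\gamma^*$, then with high probability $\ev_n(G)\ge n^{-c_3}$.
\end{lemma}

\head{Proof.} We assume that $n$ is large and that the design has the property in Lemma \ref{le6}.

In the \emph{first step} we normalize the vectors $\bh_\omega$. Set
\[
\tilde K=K+n^{-1/d}\Id,\qquad\bg_\omega=\tilde K^{-1/2}\bh_\omega,\qquad H_k=\sum_{j\le k}\bg_{\omega_j}\bg_{\omega_j}^T .
\]
Then $\int\|\bg_\omega\|^2\Lambda(d\omega)\le n$ and $\|\tilde K\|\le2n$, and Lemma \ref{le2} gives $\ev_s(\tilde K)\le C(n/s)^2n^{-1/d}$. Let $V$ be a subspace of dimension at least $\rho n>0$. Then $\tilde K^{-1/2}V$ contains a subspace $V'$ of at least half its dimension on which $u^T\tilde Ku\le C\rho^{-2}n^{-1/d}\|u\|^2$. Therefore
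\[
\|P_V\bg_\omega\|^2\ge\max_{u\in V'\setminus\{0\}}\frac{(u^T\bh_\omega)^2}{u^T\tilde Ku}\ge c\rho^2n^{1/d}\|P_{V'}\bh_\omega\|^2 .
\]
With $c_4=c_2+2$, Lemma \ref{le6} implies
\begin{equation}\label{ball}
\Lambda\big\{\|P_V\bg_\omega\|^2\ge(\rho/\log n)^{c_4}n\big\}\ge c\rho^{9/10}.
\end{equation}

In the \emph{second step} we divide the networks into rounds. Fix $\gamma'\in(\gamma^*,\gamma)$ and $\rho_0\in(0,1/2)$. The constants $c,C$ below do not depend on $\rho_0$. Set
\[
\rho_{i+1}=\rho_i^{21/20},\qquad\kappa_i=(\rho_{i+1}/\log n)^{c_4},\qquad\eta_0=\frac1{2n},\qquad\eta_{i+1}=\kappa_i^5\eta_i,
\]
and $T_0=\lfloor\gamma'n\rfloor$. We apply Lemma \ref{le5} to the first $T_0$ networks. Since $\Delta(\gamma')=0$ and $\|\tilde K\|\le2n$, with high probability $H_{T_0}$ has fewer than $\rho_0n$ eigenvalues below $\eta_0$. We condition on the design and on $\omega_1,\dots,\omega_{T_0}$ with this property. Let $T_{i+1}$ be the first $k\ge T_i$ for which $H_k$ has fewer than $\rho_{i+1}n$ eigenvalues below $\eta_{i+1}$.

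In the \emph{third step} we show
\begin{equation}\label{time}
\EXP(T_{i+1}-T_i)\le Cn\rho_i^{1/20}.
\end{equation}
Consider the nonnegative potential
\[
\Psi_k=\log\det(H_k+\kappa_i\eta_i\Id)-\log\det(H_k+\eta_{i+1}\Id).
\]
Every eigenvalue contributes at most $4\log(1/\kappa_i)$ to it, and an eigenvalue of size at least $\eta_i$ contributes at most $\kappa_i\le\rho_i$. Thus $\Psi_{T_i}\le5\rho_in\log(1/\kappa_i)$. With $\bg=\bg_{\omega_{k+1}}$ we have
\[
\Psi_k-\Psi_{k+1}=\log\frac{1+\bg^T(H_k+\eta_{i+1}\Id)^{-1}\bg}{1+\bg^T(H_k+\kappa_i\eta_i\Id)^{-1}\bg}\ge0 .
\]
For $T_i\le k<T_{i+1}$, the eigenvectors of $H_k$ with eigenvalues below $\eta_{i+1}$ span a space $V$ of dimension at least $\rho_{i+1}n$. Call step $k+1$ successful if
\[
\|P_V\bg\|^2\ge\kappa_in\qquad\text{and}\qquad\|\bg\|^2\le n/\kappa_i .
\]
By (\ref{ball}) and Markov's inequality, the conditional probability of success given the past is at least $c\rho_{i+1}^{9/10}-\kappa_i\ge\frac c2\rho_{i+1}^{9/10}$. In a successful step the numerator above is at least $n/(2\kappa_i^4\eta_i)$ and the denominator is at most $2n/(\kappa_i^2\eta_i)$. So the potential drops by at least $\log(1/\kappa_i)$, and the round contains at most $5\rho_in$ successful steps. Its expected length is therefore at most $Cn\rho_i\rho_{i+1}^{-9/10}=Cn\rho_i^{11/200}$, which proves (\ref{time}).

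In the \emph{fourth step} we add up the rounds. Let $i_n$ be the first index with $\rho_{i_n}\le1/n$. Then $H_{T_{i_n}}$ has no eigenvalue below $\eta_{i_n}$. We have $i_n=O(\log\log n)$ and
\[
\sum_{i\le i_n}\log(1/\rho_i)\le21\log(1/\rho_{i_n})\le23\log n .
\]
Hence $\eta_{i_n}\ge n^{-120c_4-2}$ for large $n$. On the event $T_{i_n}\le k_n$ we get
\[
\ev_n(G)=\ev_n(\tilde K^{1/2}H_{k_n}\tilde K^{1/2})\ge n^{-1/d}\eta_{i_n}\ge n^{-c_3},\qquad c_3=120c_4+3 .
\]
By (\ref{time}) and Markov's inequality,
\[
\limsup_{n\to\infty}\PROB\{\ev_n(G)<n^{-c_3}\}\le\frac{C}{\gamma-\gamma'}\sum_{i=0}^\infty\rho_i^{1/20}.
\]
The left-hand side does not depend on $\rho_0$, and the right-hand side tends to zero as $\rho_0\to0$. \eop

\head{Proof of Theorem \ref{th2}.} Set $c_1=c_3+2$. By Lemma \ref{le7}, with high probability
\[
\|Q\|\le\exp\big(-2\lambda_nt_n\,n^{-c_3-1}\big)\le e^{-2n}
\]
and $\|\bY\|\le n$. Lemma \ref{le1} then shows that, with high probability,
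\[
F_n(\bc^{(t_n)})\le\big(\sqrt n\,e^{-2n}+e^{-n}\big)^2\le e^{-n}.
\]
\eop

\begin{thebibliography}{99}

\bibitem{ALS} Allen-Zhu, Z., Li, Y., and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. \emph{Proceedings of the 36th International Conference on Machine Learning}.

\bibitem{BDWY} Barak, B., Dvir, Z., Wigderson, A., and Yehudayoff, A. (2011). Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. \emph{Proceedings of the 43rd ACM Symposium on Theory of Computing}.

\bibitem{BSS} Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} \textbf{41}.

\bibitem{BRS} Becchetti, L., Russo, M., and Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

\bibitem{BAM} Bombari, S., Amani, M. H., and Mondelli, M. (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217.

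\bibitem{Ch} Cheeger, J. (1970). A lower bound for the smallest eigenvalue of the Laplacian. In \emph{Problems in Analysis}, Princeton University Press.

\bibitem{KMM} Karhadkar, K., Murray, M., and Mont\'ufar, G. (2024). Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.

\bibitem{KH} Kawaguchi, K., and Huang, J. (2019). Gradient descent finds global minima for generalizable deep neural networks of practical sizes. arXiv:1908.02419.

\bibitem{KoKr} Kohler, M., and Krzy\.zak, A. (2019). Over-parametrized deep neural networks do not generalize well. arXiv:1912.03925.

\bibitem{Ma} Mattila, P. (1990). Orthogonal projections, Riesz capacities, and Minkowski content. \emph{Indiana University Mathematics Journal} \textbf{39}.

\bibitem{MZ} Montanari, A., and Zhong, Y. (2022). The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Annals of Statistics} \textbf{50}.

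\bibitem{Ru} Rudelson, M. (1999). Random vectors in the isotropic position. \emph{Journal of Functional Analysis} \textbf{164}.

\bibitem{SV} Srivastava, N., and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability} \textbf{41}.

\end{thebibliography}

\end{document}
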